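# Random-Energy Secret Sharing with Four-Body Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random-energy model (REM) can share a secret because its subsystems are as random as the total entropy allows. It requires $2^N$ independent energies, and hence interactions of every order. We show that four-body interactions of polynomial strength suffice. For large $N$, we construct one Hamiltonian on $N$ spins that obeys the REM entropy formula to within $O(\sqrt N)$ bits, for every subsystem and at every temperature below any fixed bound. It therefore has the secret-sharing phase diagram of the REM to that accuracy. No Hamiltonian of any order obeys the formula with error $o(\sqrt N)$ across an interval of paramagnetic temperatures. For a single threshold at a fraction of the system bounded below one, interactions of order $2^r$ reduce the error to $O(N^{1/r}\log N)$, which surpasses the REM from order eight. For a fixed number of designated shares, a variant leaks only an inverse-polynomial number of bits. Our Hamiltonians have a superextensive energy range, which we show is necessary to obtain the REM entropies at fixed order.

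---

A secret is safest when no small group can read it and no small loss can destroy it. A $(k,n)$ threshold scheme meets both demands by issuing $n$ shares, of which any $k$ determine the secret and any $k-1$ say nothing about it [1]. Ngampruetikorn and Schwab found such a scheme in the thermal state of Derrida's random-energy model [2,3]. One group of spins serves as the secret and the others serve as shares. Temperature sets the threshold, and at one special point the shares are no longer than the secret, which is optimal.

This extreme synergy comes from an extreme Hamiltonian. The REM is the $p\to\infty$ limit of the $p$-spin glass [3], and the random supports with which Buzzi and Zambotti obtained the same entropy profile also have exponentially many parameters [4]. The usual simplifications each give something up. Parity checks of fixed order remain a finite distance from erasure capacity, leaving an extensive error [5]. Number partitioning is pairwise, but shows REM statistics in exponentially narrow energy windows [6]. Universal spin models imitate any Hamiltonian by adding spins that are left out of the comparison [7]. Low-order fits also underestimate synergy in numerical experiments [8].

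In this Letter, we show that the whole construction of Ref. [2] can be carried out at order four, with polynomially bounded couplings and with every spin counted. We prove that the resulting error of order $\sqrt N$ is the least possible over a range of temperatures. We then give up temperature control and obtain fixed-order models with sharper thresholds than the REM. Our main tool trades large coefficients for a doubling of degree. This idea goes back to the progression-free sets of Behrend and Rankin [9], and appears as the "squaring trick" for removing weights from clique problems [10].

We consider $N$ Ising spins with

$$
H(\sigma)=\sum_X J_X\prod_{i\in X}\sigma_i,\qquad P_t(\sigma)=2^{-H(\sigma)/t}/Z. \tag{1}
$$

The Hamiltonian has *order* $p$ if $J_X=0$ whenever $|X|>p$, and its *strength* is $\sum_X|J_X|$. Logarithms are in base two. Throughout, $N$ is large, and implied constants depend only on the parameters held fixed.

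In these units the REM has independent centered Gaussian energies of variance $2N/\ln2$ and freezes at $t=1$. The central formula of Ref. [2] gives the entropy of a subsystem $A$ to leading order,

$$
S(\sigma_A)\simeq\min\big(|A|,S_{\rm REM}(t)\big),\qquad S_{\rm REM}(t)=N\max(0,1-t^{-2}). \tag{2}
$$

We measure departures from such a profile, with threshold $0\le S_0\le N$, by the worst subsystem,

$$
\Delta(P,S_0)=\max_A\big|S(\sigma_A)-\min(|A|,S_0)\big|. \tag{3}
$$

This error controls secret sharing. Divide the spins in any way into an $M$-spin secret $\sigma^m$ and $n$ shares of $L$ spins, and let $\tau^k$ denote any $k$ shares. If $M+(k-1)L\le S_0\le kL$, then

$$
S(\sigma^m\mid\tau^{k-1})\ge M-\Delta,\qquad S(\sigma^m\mid\tau^k)\le2\Delta. \tag{4}
$$

For $S_0=S_{\rm REM}(t)$, this condition is the secure region $t^-\le t\le t^+$ of Ref. [2]. It includes the optimal point $L=M$, $S_0=kM$.

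**Theorem 1.** *Fix $T\ge1$. For all large $N$ there is a Hamiltonian of order four and strength at most $N^9$ such that*

$$
\Delta\big(P_t,S_{\rm REM}(t)\big)=O(\sqrt N)\quad\text{uniformly for }0<t\le T. \tag{5}
$$

*In the same range, its free energy $-t\log Z$ is within $O(\sqrt N)$ of the REM value, namely $-N(t+1/t)$ for $t\ge1$ and $-2N$ for $t<1$.*

To prove this, we first work with exponentially large coefficients and then remove them. It is convenient to use bits $x_i=(1+\sigma_i)/2$. For a multilinear polynomial $F$ in bits, let $\|F\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative and bounds the strength of $F$ as a Hamiltonian. The removal step is a modular version of the squaring trick.

**Lemma 1.** *Let $F(x)$ be an integer polynomial of degree at most $g$, where $g\ge1$, in at most $N$ bits, with $\|F\|\le2^w$. Suppose $(\Pi,2\Pi]$ contains $\ell$ primes and $\Pi^\ell\ge2^w$. Then there is an integer polynomial $F^\sharp(x,z)\ge0$ of degree at most $2g$, with $\ell\lceil g\log(N+1)\rceil$ new bits $z$, such that*

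$$
\|F^\sharp\|\le36\,\ell\,\Pi^2(N+1)^{2g}. \tag{6}
$$

*The equation $F^\sharp(x,z)=0$ has exactly one solution $z$ if $F(x)=0$, and none otherwise.*

*Proof.* For each of the $\ell$ primes $q$, let $F_q$ be $F$ with its coefficients reduced into $\{0,\dots,q-1\}$. There are at most $(N+1)^g$ monomials, so $0\le F_q<q(N+1)^g$. Let $z_q$ be an integer written in binary with $\lceil g\log(N+1)\rceil$ new bits, and set

$$
F^\sharp=\sum_q(F_q-qz_q)^2. \tag{7}
$$

Each bracket has norm at most $3q(N+1)^g$, which gives Eq. (6). A zero exists precisely when every $q$ divides $F(x)$, and it is then unique. The product of the primes exceeds $|F(x)|$, so this happens precisely when $F(x)=0$. ∎

We always take $\Pi\ge N$ and $\ell=O(\sqrt N)$. Enough primes then exist, since $(\Pi,2\Pi]$ contains $\Omega(\Pi/\log\Pi)$ of them.

The next observation converts counting bounds into an entropy profile.

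**Lemma 2.** *Let $G$ be a nonempty set of binary words with $\log|G|\ge\nu-\eta$. Suppose that fixing any $\nu$ coordinates leaves at most $2^\eta$ words. Then the uniform distribution on $G$ has $|S(x_A)-\min(|A|,\nu)|\le2\eta$ for every $A$.*

*Proof.* We have $\log|G|\le\nu+\eta$, which gives the upper bound. If $|A|\ge\nu$, then $S(x_A)\ge\log|G|-\eta\ge\nu-2\eta$. For smaller sets, note that deleting a coordinate loses at most one bit. ∎

We now build a single quadratic function whose nested sublevel sets have all the profiles we need. Put $d=\lceil\sqrt N\rceil$, $N'=N-16d$ and $\epsilon=1/(2T^2)$. Call an integer $j$ a *level* if $\epsilon N\le jd\le N$.

**Lemma 3.** *There is an integer quadratic $Q\ge0$ on $N'$ bits, with $\|Q\|\le2^{5d-1}$, such that for every level $j$ the set*

$$
G_j=\{x:Q(x)<4^{2d-j+1}\}
$$

*is nonempty and its uniform distribution satisfies $S(x_A)=\min(|A|,N-jd)+O(d)$ for all $A$.*

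*Proof.* Let $\xi$ be a $d\times N'$ matrix of independent $\mathcal N(0,1/N)$ entries. With probability at least $1/2-o(1)$, all entries have magnitude at most one and the average of $|\xi x|^2$ over words $x$ is at most $2d$. At least half the words then have $|\xi x|\le2\sqrt d$.

A ball of radius $\sqrt d$ has volume at most $(2\pi e)^{d/2}$, so the ball of radius $2\sqrt d$ meets at most $13^d$ cubes of the unit grid. Choose the cube containing the most images $\xi x$. Then choose the most populated of its $2^d$ half-size subcubes, and continue for $d$ halvings. Let $x^0$ have its image in the last cube. For every $j\le d$, at least $2^{N'-1-jd}13^{-d}$ words satisfy $|\xi(x-x^0)|\le2^{-j}\sqrt d$.

Round the entries of $4^d\xi/\sqrt d$ to obtain an integer matrix $a$, and set

$$
Q(x)=|a(x-x^0)|^2. \tag{8}
$$

Then $\|Q\|\le4dN^216^d\le2^{5d-1}$. Rounding changes $a(x-x^0)$ by at most $N\sqrt d<2^{2d-j}$. Hence $G_j$ contains $x^0$ and all the words just counted. Also, any difference $v$ of two words of $G_j$ satisfies $|\xi v|\le6\cdot2^{-j}\sqrt d$. Call a vector $v$ with this property *short*. If $\xi v$ is Gaussian with covariance $\lambda^2I$ and any mean, the volume bound gives

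$$
\Pr(v\text{ is short})\le(12\cdot2^{-j}/\lambda)^d. \tag{9}
$$

For nonzero $v\in\{0,\pm1\}^{N'}$ we have $\lambda\ge N^{-1/2}$, so this probability is at most $2^{-\epsilon N+o(N)}$. Choose a constant $\delta>0$ so small that at most $2^{\epsilon N/2}$ such vectors have $|v|\le\delta\sqrt N$. With probability $1-o(1)$ none of them is short at any level. Distinct words of $G_j$ are then more than $\delta\sqrt N$ apart.

To bound the number of words that agree on many coordinates, we adapt the linear-independence argument of Zyablov and Pinsker [11]. Let $b=(j-C)d$, with a constant integer $C\ge16$. Consider a family of words of $G_j$ that agree outside a set $B$ of size $b$, and subtract one member from all of them. The resulting vectors are short, have length at most $\sqrt N$, and are $\delta\sqrt N$-separated.

At most $(1+4/\delta)^d$ of these vectors lie within $\delta\sqrt N/4$ of any subspace of dimension below $d$. Indeed, their projections are $\delta\sqrt N/2$-separated, and we can compare volumes. A larger family therefore contains short vectors $v_1,\dots,v_d$, each farther than $\delta\sqrt N/4$ from the span of its predecessors.

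For a fixed such sequence, Eq. (9) applies to each $\xi v_i$ conditioned on its predecessors, with $\lambda\ge\delta/4$. There are at most $3^N$ choices of $B$ together with the subtracted word's bits on $B$, and then $2^b$ choices for each $v_i$. The probability that any such sequence is entirely short is at most

$$
3^N\big[2^{b-jd}(48/\delta)^d\big]^d\le(3/4)^N, \tag{10}
$$

provided $2^C\ge192/\delta$. There are at most $d$ levels, so some $\xi$ has all the required properties. Lemma 2, with $\nu=N'-b$ and $\eta=O(d)$, completes the proof. ∎

*Proof of Theorem 1.* We let the temperature choose the level. Add a register $y=\sum_{i=0}^{4d-1}2^iy_i$ and one selector bit $u_j$ for each level. Apply Lemma 1 to $F=Q-y$, with $\Pi=N$ and $\ell=\lceil5d/\log N\rceil$. This needs at most $11d$ further bits, so everything fits within $N$ spins. Any remaining spins are left uncoupled. Define

$$
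H=N^2\Big[F^\sharp+\Big(1-\sum_ju_j\Big)^2+\sum_j\ \sum_{i\ge4d-2j+2}u_jy_i\Big]+\sum_jE_ju_j. \tag{11}
$$

The bracket is a nonnegative integer. It vanishes exactly when a single $u_j$ equals one, $x\in G_j$, and the registers $y,z$ hold the unique values determined by $x$.

Write $2^{N-D_j}$ for the number of these configurations at level $j$. Then $0\le D_j\le N$, and Lemma 3 gives $D_j=jd+O(d)$. We choose

$$
E_j=-2\sqrt{ND_j}. \tag{12}
$$

The Hamiltonian has order four, and Eq. (6) bounds its strength by $N^9$. Configurations with a nonzero bracket have energy at least $N^2/2$. For $t\le T$ their total probability is at most $2^{N-N^2/(2T)}$, so they affect entropies and $\log Z$ by $O(1)$.

The Boltzmann weight of level $j$ is

$$
2^{N-D_j-E_j/t}=2^{N(1+t^{-2})}\;2^{-(\sqrt{D_j}-\sqrt N/t)^2}. \tag{13}
$$

Here $\sqrt{D_j}=\sqrt{jd}+O(1)$, and consecutive values of $\sqrt{jd}$ differ by between $1/2$ and a constant. For $1\le t\le T$, one of them lies within $O(1)$ of $\sqrt N/t$. The Gaussian factors in Eq. (13) therefore sum to $\Theta(1)$, which gives the free energy. They also give the thermal average $\langle|\sqrt{jd}-\sqrt N/t|\rangle=O(1)$, and so

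$$
\langle|jd-N/t^2|\rangle=O(\sqrt N). \tag{14}
$$

Given $j$, the word $x$ is uniform on $G_j$. Conditioning on $j$ changes any entropy by at most $\log d$, and the spins outside $x$ contribute at most $16d$. Lemma 3 and Eq. (14) now give Eq. (5) for $1\le t\le T$.

For $t<1$, the total entropy is at most its value at $t=1$, which is $O(\sqrt N)$. This proves Eq. (5) in the frozen phase. The free energy there follows because its temperature derivative is minus the entropy. ∎

By Eq. (4), this Hamiltonian realizes the secure region and the optimal point of Ref. [2], for $t\le T$, with errors of $O(\sqrt N)$ bits. It does so for all assignments of spins to shares at once.

We now ask whether one can do better. The error in Eq. (5) grows with $N$, and the energy range of Eq. (11) is superextensive. Neither feature can be removed.

**Theorem 2.** *(a) Fix $1\le t_1<t_2$. There is $c>0$ such that, for large $N$, every Hamiltonian of any order and strength has $\Delta(P_t,S_{\rm REM}(t))\ge c\sqrt N$ at some $t\in[t_1,t_2]$.*

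*(b) If $H$ has order $p$ and $\Delta=\Delta(P_t,S_0)$ with $S_0\le N-1$, then*

$$
\max H-\min H\ \ge\ \frac{tN}{p^2}\log\frac{\lfloor N-S_0\rfloor}{8\Delta}. \tag{15}
$$

*Proof of (a).* As in second-order coding theory [12], we consider the surprisal $\iota=-\log P(\sigma)$. The surprisal $\iota_A$ of a subsystem obeys $\iota_A\le\iota$ and $\langle2^{\iota_A-|A|}\rangle\le1$. Thus $\langle2^{\iota_A-\min(|A|,\iota)}\rangle\le2$, and Jensen's inequality gives

$$
S(\sigma_A)\le\langle\min(|A|,\iota)\rangle+1.
$$

Taking $|A|=\lfloor S_0\rfloor$ yields $\langle\max(S_0-\iota,0)\rangle\le\Delta+2$. Since $\langle\iota\rangle\le S_0+\Delta$, we obtain

$$
\langle|\iota-S_0|\rangle\le3\Delta+4. \tag{16}
$$

Let $\bar\Delta$ be one plus the largest error on $[t_1,t_2]$. We may assume $\bar\Delta\le\sqrt N$. Since $\iota=H/t+\log Z$, Eq. (16) bounds the mean absolute deviation of the energy by $8t_2\bar\Delta$ throughout the interval.

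Choose $t'$ so that $S_{\rm REM}(t')-S_{\rm REM}(t_1)=(64t_2+2)\bar\Delta$. Then $t'-t_1=O(\bar\Delta/N)$, and in particular $t'\le t_2$. The mean energy $U$ obeys $dU=t\,dS$, so

$$
64t_2\bar\Delta\le U(t')-U(t_1)=O(\bar\Delta).
$$

By Markov's inequality, comparing the energy with the midpoint of these two means identifies either temperature with error at most $1/4$. The two distributions are therefore at total variation distance at least $1/2$. Their symmetrized relative entropy, however, is

$$
(1/t_1-1/t')\,[U(t')-U(t_1)]=O(\bar\Delta^2/N). \tag{17}
$$

Pinsker's inequality forces $\bar\Delta=\Omega(\sqrt N)$.

*Proof of (b).* Let $W=\max H-\min H$, and let $h_i=-\partial H/\partial\sigma_i$ be the local field. For $-1\le\rho\le1$, the polynomial $H(\rho\sigma)$ has degree at most $p$ and lies between $\min H$ and $\max H$. The Markov brothers' inequality, used in this way in Ref. [13], bounds its derivative by $p^2W/2$. At $\rho=1$ this gives $\sum_i\sigma_ih_i\le p^2W/2$.

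Given the other spins, spin $i$ opposes its field with probability $1/(1+4^{|h_i|/t})$. Consequently

$$
\langle\sigma_ih_i\rangle\ge\langle|h_i|\rangle-t,\qquad S(\sigma_i\mid\text{rest})\ge\langle4^{-|h_i|/t}\rangle.
$$

For every set $B$ of $b=\lfloor N-S_0\rfloor$ spins, $\sum_{i\in B}S(\sigma_i\mid\text{rest})\le S(\sigma_B\mid\sigma_{B^c})\le2\Delta$. Averaging over $B$ and applying Jensen's inequality gives $\sum_i\langle|h_i|\rangle\ge\frac12tN\log(b/2\Delta)$. Combining these bounds yields Eq. (15). ∎

The REM has an error of order at least $\sqrt N$ even at a single temperature. To see this, choose $S_0$ and $t$ before drawing the energies, with $t$ in a fixed compact subset of $(1,\infty)$. For independent centered variables and $1\le\alpha\le2$, we have $\mathbb E|\sum Y_i|^\alpha\le2\sum\mathbb E|Y_i|^\alpha$ [14]. Hence

$$
\mathbb E|Z/\mathbb EZ-1|^\alpha\le8\cdot2^{-N(\alpha-1)(1-\alpha/t^2)},
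$$

which tends to zero for $\alpha$ slightly above one. Suppose $Z$ is within a factor of two of its mean and $\Delta\le\eta\sqrt N$. Equation (16) then places Boltzmann weight at least $\mathbb EZ/4$ in a nonrandom energy window of width $O(\eta\sqrt N+1)$. The expected weight of that window is $\mathbb EZ$ times its probability under a shifted Gaussian of variance $2N/\ln2$. By Markov's inequality,

$$
\Pr\nolimits_{\rm REM}(\Delta\le\eta\sqrt N)=O(\eta)+o(1). \tag{18}
$$

So far we have required the threshold to move with temperature. If we need only one threshold, we can iterate Lemma 1 and go below Eq. (18).

**Theorem 3.** *Fix an integer $r\ge2$ and $\epsilon>0$. For large $N$ and any $0\le S_0\le(1-\epsilon)N$, there is a Hamiltonian of order $2^r$ and strength $N^{O(1)}$ such that*

$$
\Delta(P_t,S_0)=O(N^{1/r}\log N)\quad\text{for all }0<t\le N/2. \tag{19}
$$

*Proof.* Now put $d=\lceil N^{1/r}\rceil$. Reserve $\lceil Cd\log N\rceil$ spins for registers, with $C=C(r)$ large, and let $x$ consist of the other $N'$ bits. Set

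$$
R=2^{\lceil(N-S_0)/d\rceil},\qquad b=\min(N',d\log R)-d.
$$

Then $b\ge\epsilon N/2$ and $N'-b=S_0+O(d\log N)$. Draw a $d\times N'$ matrix $a$ with independent entries uniform on $\{1,\dots,R\}$. Let $y$ be the most frequent value of $ax$, and let $G=\{x:ax=y\}$. There are at most $(NR+1)^d$ possible values, so $\log|G|\ge S_0-O(d\log N)$.

We claim that, with probability $1-o(1)$, only polynomially many words of $G$ agree outside any set $B$ of size $b$. Describe such words by the positions $v\in\{0,1\}^B$ in which they differ from one of them. These vectors satisfy $a'v=0$, where $a'$ is the restriction of $a$ to $B$ with some columns negated. There are at most $3^N$ choices of $B$ and the signs. Fix one, and let $\mathcal L$ be the set of binary solutions.

Any $j$ linearly independent vectors all belong to $\mathcal L$ with probability at most $R^{-dj}\le2^{-j(b+d)}$. Thus $\mathcal L$ has rank below $j_0=\lceil2N/d\rceil$, except with probability $4^{-N}$. Note that $j_0\le b/2$.

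Next count the tuples of binary vectors in which $v_1,\dots,v_j$ are independent and $v_0=\sum_i\alpha_iv_i$ with every $\alpha_i\ne0$. Choose $j$ coordinates on which $v_1,\dots,v_j$ are independent, together with all entries there. There are at most $2^b2^{j(j+1)}$ choices, and they determine $\alpha$. In each other coordinate, the entries $u\in\{0,1\}^j$ must satisfy $\alpha\cdot u\in\{0,1\}$. The Erdős–Littlewood–Offord inequality says that a linear form with $j$ nonzero real coefficients takes any given value on at most $2^j/\sqrt j$ binary inputs [15]. For $4\le j\le j_0$, the expected number of these tuples in $\mathcal L$ is therefore at most

$$
2^{b+j(j+1)}\big(2^{j+1}/\sqrt j\big)^{b-j}\,2^{-jb}\le4^N\big(2/\sqrt j\big)^{b/2}. \tag{20}
$$

This is below $4^{-N}$ once $j$ exceeds a constant $s=s(\epsilon)$. A union bound covers all $j$, $B$ and signs.

Choose a basis from $\mathcal L$. Every member of $\mathcal L$ is then a combination of at most $s$ basis vectors. A space of dimension $s$ contains at most $2^s$ binary vectors, so $|\mathcal L|\le(2N)^s$. This proves the claim. By Lemma 2, the uniform distribution on $G$ has the required profile with error $O(d\log N)$.

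The set $G$ is the zero set of $F_1=|ax-y|^2$, and $\|F_1\|\le2^{w_1}$ with $w_1=O(N/d)$. Apply Lemma 1 repeatedly, with $F_{i+1}=F_i^\sharp$, $\ell=d$ and $\Pi=N2^{w_i/d}$. Each step doubles the degree, adds $O(d\log N)$ bits, and gives

$$
w_{i+1}=2w_i/d+O(\log N). \tag{21}
$$

Thus $F_r$ has degree at most $2^r$, and $w_r=O(N/d^r+\log N)=O(\log N)$. Its zeros correspond one-to-one to the words of $G$. Take $H=N^2F_r$, leaving unused spins uncoupled. For $t\le N/2$ the excited states have total probability at most $2^{-N}$, and the reserved spins change any entropy by $O(d\log N)$. ∎

Eight-body interactions therefore give a threshold of width $O(N^{1/3}\log N)$ in every subsystem. Through Eq. (4), the same bound holds for leakage and residual uncertainty at the optimal point $L=M$.

These errors vanish per spin, but they need not vanish in bits. If the shares are designated in advance and may be slightly longer than the secret, we can meet the stronger requirement as well.

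**Theorem 4.** *Fix integers $2\le k\le n$ and $r\ge2$, and fix $\gamma>0$. For large $M$, there is a Hamiltonian of order $2^r$ and strength $M^{O(1)}$ on an $M$-spin secret and $n$ shares of $L=M+O(M^{1/r}\log^2M)$ spins, with no other spins, such that at $t=1$*

$$
S(\sigma^m\mid\tau^{k-1})\ge M-M^{-\gamma},\qquad S(\sigma^m\mid\tau^k)\le M^{-\gamma}. \tag{22}
$$

*Proof.* We use polynomial sharing over the integers [16]. A *sharing* of an integer $0\le s<R$ is a list of integers $f(1),\dots,f(n)\in[-R',R')$ which, together with $f(0)=n!\,s$, has vanishing $k$th differences. Party $i$ stores $f(i)+R'$ in binary, where $R'$ is the least power of two above $M^{\gamma+3}R$. Any $k$ parties recover $s$ by interpolation.

For a set $I$ of $k-1$ parties, the polynomial $g(u)=n!\prod_{i\in I}(1-u/i)$ has integer coefficients and vanishes on $I$. Adding $sg$ matches sharings of zero with sharings of $s$, and preserves what these parties see. The matching fails only when some $f(i)$ is within $O(R)$ of $\pm R'$. Since $f(0)$ and any $k-1$ further values determine $f$, there are $O(RR'^{\,k-2})$ exceptions. Integer polynomials with small coefficients supply $\Omega(R'^{\,k-1})$ sharings of zero. Hence the number of sharings is independent of $s$ up to relative error $O(M^{-\gamma-3})$. The coalition's view of a uniform sharing is independent of $s$ up to the same error in total variation.

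Split the secret into $d=\lceil M^{1/r}\rceil$ integers of at most $\lceil M/d\rceil$ bits, and share each one. Let $F_1$ be the sum of the squares of all the $k$th differences. The iteration (21) produces $F_r$, of degree at most $2^r$ and polynomial norm, with $O(d\log M)$ new bits.

Storing the new bits could leak the secret, so we share each of them too, with $R=2$. In $F_r$ we replace each new bit by the affine expression $f(0)/n!$, where $f(0)=\sum_{i=1}^k(-1)^{i-1}\binom kif(i)$. The resulting polynomial $\tilde F$ has degree at most $2^r$ and norm $K=M^{O(1)}$. Let $V$ be the sum, over these additional sharings, of their squared $k$th differences and of $[f(0)(f(0)-n!)]^2$. Set

$$
H=N^2[\tilde F+(K+1)V]. \tag{23}
$$

The bracket is zero when the secret and all the new bits determined by its sharings are correctly shared. Otherwise it is at least one. Each party holds $M+O(d\log^2M)$ spins.

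Compare the thermal state with a dealer who draws a uniform secret and then draws each sharing uniformly in turn. There are at most $M$ sharings, and excited states have probability at most $2^{N-N^2}$. The counting estimate therefore puts the two distributions within $O(M^{-\gamma-2})$ in total variation. To the same accuracy, the secret is uniform and independent of any $k-1$ shares, and is determined by any $k$. Since $N=O(M)$, such a perturbation changes entropies by $O(M^{-\gamma-1})$. This gives Eq. (22). ∎

For $r\ge3$, the REM cannot match this share length. Suppose $L-M$ and both errors in Eq. (22) are at most $\eta$. Any share added to $k-1$ others then supplies at least $L-3\eta$ bits about the secret. The chain rule gives $S(\tau^k)\ge kL-O(\eta)$ and $S(\sigma)\le kL+O(\eta)$. These are the only two entropy bounds used in deriving Eqs. (16) and (18), with $S_0=kL$. Under the conditions of Eq. (18), the REM therefore has vanishing probability of achieving $\eta=o(\sqrt N)$.

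Nor can the leakage in Theorem 4 be made smaller than every inverse polynomial when $k\ge2^r$. In that case every interaction involving the secret touches at most $k-1$ shares. Making the secret independent of the shares, while keeping both marginals, cannot lower the free energy. Pinsker's inequality, applied to each interaction, then gives

$$
t\,I(\sigma^m;\tau^n)\le\Big(\sum_X|J_X|\Big)\sqrt{2\max I(\sigma^m;\tau^{k-1})}, \tag{24}
$$

where the maximum is over sets of $k-1$ shares.

In summary, four-body interactions of polynomial strength reproduce the free energy and subsystem entropies of the REM over any bounded temperature range, with an entropy error of the optimal order $\sqrt N$. At a single threshold, higher fixed orders give sharper synergy than the REM itself. Our models have long-range, finely tuned couplings, and our results concern equilibrium only. We have not shown that order four is minimal, and we leave the three-body case open. The energy range needed in Theorem 1, for $T>1$, is also undetermined between the order $N\log N$ required by Eq. (15) and the order $N^9$ of our construction.

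---

[1] A. Shamir, How to share a secret, Commun. ACM **22**, 612 (1979); G. R. Blakley, Safeguarding cryptographic keys, Proc. AFIPS **48**, 313 (1979).

[2] V. Ngampruetikorn and D. J. Schwab, Random-energy secret sharing via extreme synergy, arXiv:2309.14047.

[3] B. Derrida, Phys. Rev. Lett. **45**, 79 (1980); Phys. Rev. B **24**, 2613 (1981).

[4] J. Buzzi and L. Zambotti, Approximate maximizers of intricacy functionals, arXiv:0909.2120.

[5] I. Sason and R. Urbanke, Parity-check density versus performance of binary linear block codes over memoryless symmetric channels, IEEE Trans. Inf. Theory **49**, 1611 (2003).

[6] S. Mertens, Phys. Rev. Lett. **84**, 1347 (2000); C. Borgs, J. Chayes, S. Mertens, and C. Nair, Proof of the local REM conjecture for number partitioning I, arXiv:cond-mat/0501760.

[7] G. De las Cuevas and T. S. Cubitt, Simple universal models capture all classical spin physics, Science **351**, 1180 (2016).

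[8] A. Liardi, F. E. Rosas, D. Marinazzo, T. F. Varley, M. Gastpar, and P. A. M. Mediano, Statistical dark matter: Synergy is everywhere but is hard to capture, arXiv:2610.03764.

[9] F. A. Behrend, Proc. Natl. Acad. Sci. USA **32**, 331 (1946); R. A. Rankin, Proc. R. Soc. Edinburgh A **65**, 332 (1961).

[10] A. Abboud, K. Lewi, and R. Williams, Losing weight by gaining edges, arXiv:1311.3054; A. Abboud, K. Bringmann, H. Dell, and J. Nederlof, More consequences of falsifying SETH and the orthogonal vectors conjecture, arXiv:1805.08554.

[11] V. V. Zyablov and M. S. Pinsker, List concatenated decoding, Probl. Inf. Transm. **17**, 236 (1981).

[12] M. Hayashi, Second-order asymptotics in fixed-length source coding and intrinsic randomness, IEEE Trans. Inf. Theory **54**, 4619 (2008).

[13] Y. Filmus, H. Hatami, N. Keller, and N. Lifshitz, On the sum of the $L_1$ influences of bounded functions, Israel J. Math. **214**, 167 (2016).

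[14] B. von Bahr and C.-G. Esseen, Ann. Math. Statist. **36**, 299 (1965).

[15] P. Erdős, On a lemma of Littlewood and Offord, Bull. Amer. Math. Soc. **51**, 898 (1945). Its use to count linear dependencies follows Komlós's approach to singular random matrices.

[16] T. Rabin, A simplified approach to threshold and proactive RSA, CRYPTO 1998; I. Damgård and R. Thorbek, Linear integer secret sharing and distributed exponentiation, PKC 2006.
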